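# Balance + Exploration: The Price of Utility Balance in Adaptive Query Design

Claude

*Autonomous unpublished manuscript*

PART A: Sharp Order of the Price of Utility Balance

PART B: Insensitivity of Corner Solutions to the Weights

PART C: Worst-Case Loss from Sequential Optimization

PART D: A Query Engine with Logarithmically Many Score Evaluations

## PART A: Sharp Order of the Price of Utility Balance

### A1 Introduction

The query engine of Kang, Ren, Feinberg, and Papalambros (2019) seeks two product forms that a respondent is predicted to like equally. The forms should also be far from each other and from every form shown before. Their Appendices E and F treat these goals as competing, and tune the trade-off by experiment. We ask how much competition there can be: *how much exploration must be given up to obtain exact utility balance, when the learned score is an arbitrary nonlinear function?*

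A *query* is a pair of designs $x,y\in[0,1]^d$. The *history* consists of earlier designs $h_1,\dots,h_n\in[0,1]^d$. The *score* is any continuous map $S:[0,1]^d\to\mathbb R^k$. One respondent corresponds to $k=1$. Larger $k$ lets a query be balanced for several respondents, segments, or posterior draws at once. With $\|\cdot\|$ the Euclidean norm, the *exploration value* of a query is

$$E(x,y)=\|x-y\|^2+\min_j\|x-h_j\|^2+\min_j\|y-h_j\|^2, \tag{A1}$$

and the "all-in-one" objective of Kang et al. is

$$F(x,y)=v_1\exp\left(-\|S(x)-S(y)\|^2\right)+v_2E(x,y),\qquad v_1\ge0,\ v_2>0. \tag{A2}$$

Let $E^*$ be the maximum of $E$, and $E_{\rm bal}$ its maximum over *balanced* queries, those with $S(x)=S(y)$. The *price of balance* $\Pi(d,n,k)$ is the supremum of $E^*-E_{\rm bal}$ over all histories and scores. For scale, $E^*$ always lies between $d$ and $2d$.

We find the following.

- **For $n,k\le d$, the price of balance is of order $k+\sqrt n$, whatever the dimension. Up to a constant factor, nonlinear scores cost no more in the worst case than linear ones.**
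- **In high dimensions, no choice of weights keeps the maximizers of $F$ away from the corners of the design space.**
- **Choosing the two designs one after the other can forfeit two thirds of the exploration value.**
- **For one score, a logarithmic number of score evaluations suffices to locate a nearly optimal balanced query.**

To state the main result, let $c=\frac12\mathbf 1$, $\rho=\min_j\|h_j-c\|$, and

$$U=\tfrac32d+2\rho^2,\qquad D=\begin{cases}\sqrt n,&n\le d,\\ \sqrt{d\ln(en/d)},&n>d,\end{cases}$$

$$\Delta=\min\left\{\tfrac32d,\ \tfrac32(k+n-1),\ 3k+6+9D\right\}. \tag{A3}$$

**Theorem 1** *Let $d,n,k\ge1$. For every history and every continuous score,*

$$U-\Delta\le E_{\rm bal}\le E^*\le U.$$

*Conversely, there are a history and a linear score with $E^*-E_{\rm bal}\ge K_0\min\{d,k+D\}$, where $K_0>0$ is an absolute constant. Hence, uniformly in all three parameters,*

$$\Pi(d,n,k)=\Theta\left(\min\{d,\ k+D\}\right).$$

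#### A1.1 Prior literature

Utility balance is a standard design principle in conjoint analysis (Huber and Zwerina 1996). Adaptive methods implement it for particular utility models, such as linear partworths (Abernethy et al. 2008) or ideal points (Nadagouda et al. 2026). Hauser and Toubia (2005) study the bias and inefficiency it can cause in metric conjoint. Our question concerns the geometry of the query rather than estimation, and we know of no earlier bound on $\Pi$.

Two classical results each handle half of the problem. The Borsuk–Ulam theorem, used as in Hobby and Rice (1965), gives exact balance. However, it spends one coordinate per earlier design, and so yields only the term of order $k+n$ in Eq. (A3). Spencer's (1985) discrepancy theorem handles the history at cost $O(D)$, but supplies a single sign vector, which need not be balanced. The same holds for the recent proof of the Komlós conjecture by Guo, Fang, and Lu and its refinements (see Akbas and Sra 2026).

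The closest work is on non-additive discrepancy. Hollender et al. (2025) and Dupré la Tour and Fujii (2025) balance $N$ nonlinear functions with bounded differences to within $O(\sqrt{N\log N})$. They apply topology first and round afterward, which destroys exact equality. We reverse the order: we round an entire sphere of candidates continuously (Theorem 2), and apply topology last. This preserves exact balance, needs no bound on the differences of $S$, and retains Spencer's rate for the history.

### A2 Two Estimates of the Exploration Value

#### A2.1 Arbitrary queries

Measure how far a query is from the corners by

$$V(x,y)=\sum_{i=1}^d\left[x_i(1-x_i)+y_i(1-y_i)\right].$$

Let $h$ be a history point nearest to $c$, and let $\eta$ be its $i$th coordinate. The expression

$$(x_i-y_i)^2+(x_i-\eta)^2+(y_i-\eta)^2+2x_i(1-x_i)+2y_i(1-y_i)$$

is affine in each of $x_i$ and $y_i$, so it is maximized on $\{0,1\}^2$. At $(1,0)$ and $(0,1)$ it equals $\frac32+2(\eta-\frac12)^2$. At the other two corners it is at most $\frac12+|2\eta-1|+2(\eta-\frac12)^2$, which is no larger. Summing over $i$ gives

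$$E(x,y)\le U-2V(x,y). \tag{A4}$$

#### A2.2 Mirrored queries

Let $C=[-1,1]^d$. A coordinate of $t\in C$ is *fractional* if $|t_i|<1$. Write $\operatorname{fr}(t)$ for the number of fractional coordinates, and put $\varphi(t)=d-\|t\|^2\le\operatorname{fr}(t)$. Let $A\in[-1,1]^{n\times d}$ have rows $a_j=2h_j-\mathbf 1$.

We have $\|c\pm t/2-h_j\|^2=\frac14\|t\|^2+\frac14\|a_j\|^2\mp\frac12a_j^Tt$ and $\frac14\|a_j\|^2\ge\rho^2$. Therefore

$$\begin{aligned}E(c+t/2,\ c-t/2)&\ge U-\tfrac32\varphi(t)-\tfrac12\left(\max_ja_j^Tt-\min_ja_j^Tt\right)\\&\ge U-\tfrac32\operatorname{fr}(t)-\|At\|_\infty.\end{aligned} \tag{A5}$$

This query is balanced exactly when $t$ is a zero of the odd map

$$f(t)=S(c+t/2)-S(c-t/2). \tag{A6}$$

### A3 Upper Bound of the Price

Let $\mathbb S^k$ be the unit sphere in $\mathbb R^{k+1}$. The Borsuk–Ulam theorem states that every odd continuous map $\mathbb S^k\to\mathbb R^k$ has a zero. We therefore need an odd image of $\mathbb S^k$ on all of which the loss in Eq. (A5) is small.

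**Theorem 2** *For every $A\in[-1,1]^{n\times d}$ and $k\ge0$, there is an odd continuous map $g:\mathbb S^k\to C$ such that, for all $\theta$,*

$$\operatorname{fr}(g(\theta))\le2k+4\qquad\text{and}\qquad\|Ag(\theta)\|_\infty\le9D.$$

The case $k=0$ is Spencer's theorem, up to the constant. The new feature is that the second bound does not grow with $k$.

We first show how to push a sphere toward the corners without raising a potential (A3.1 and A3.2), and then construct the potential (A3.3). The first step adapts a principle from Morse theory: more than $k$ directions of negative curvature let a $k$-parameter family descend (Milnor 1963).

#### A3.1 Choosing directions continuously

**Lemma 1** *Let $X\subset\mathbb S^k$ be compact, and let $P:X\to\mathbb R^{d\times d}$ be Lipschitz with rank at least $k+1$ everywhere. Then some $W\in\mathbb R^{d\times(k+1)}$ satisfies $P(\theta)W\theta\ne0$ for all $\theta\in X$.*

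*Proof.* Give $W$ i.i.d. standard normal entries. By compactness, the $(k+1)$st largest singular value of $P(\theta)$ is at least some $s>0$. For fixed $\theta$ the vector $W\theta$ is standard normal, so

$$\Pr\left(\|P(\theta)W\theta\|\le\varepsilon\right)\le(\varepsilon/s)^{k+1}.$$

On the event $\|W\|\le R$, the map $\theta\mapsto P(\theta)W\theta$ has Lipschitz constant at most some $L_R$. If it has a zero, its norm is at most $L_R\varepsilon$ at some point of a fixed $\varepsilon$-net of $X$. Such a net can be chosen with $O(\varepsilon^{-k})$ points. Hence the probability that $\|W\|\le R$ and a zero exists is $O(\varepsilon)$. Let $\varepsilon\to0$ and then $R\to\infty$. ■

#### A3.2 Rounding a sphere

**Lemma 2** *Let $\Phi$ be even and smooth on a neighborhood of $C$, and let $r\ge0$ be an integer. Suppose that, at each $t\in C$ with $\operatorname{fr}(t)>r$, the Hessian $\nabla^2\Phi(t)$ is negative definite on a $(k+3)$-dimensional space of vectors supported on the fractional coordinates. Then for every $\varepsilon>0$ there is an odd continuous $g:\mathbb S^k\to C$ with $\operatorname{fr}(g)\le r$ and $\Phi(g)\le\Phi(0)+\varepsilon$ everywhere.*

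*Proof.* If $r\ge d$, take $g=0$. Otherwise choose $\delta\in(0,1)$ so that $\Phi$ differs by at most $\varepsilon/2$ between points of $C$ at $\ell_\infty$-distance at most $\delta$. Choose an integer $p\ge1$ with $d(1-\delta)^{2p}<\frac14$. The function

$$\beta(t)=\sum_i\left(1-t_i^{2p}\right)$$

is even and concave, and $\beta\le\operatorname{fr}$ on $C$. Put

$$Z=\{t\in C:\beta(t)\ge r+\tfrac14\},\qquad\lambda(t)=\min\{1,\max\{0,4\beta(t)-4r-1\}\}.$$

Thus $\lambda=0$ outside $Z$, and $\lambda=1$ where $\beta\ge r+\frac12$.

*Constants.* Let $T(t)=\operatorname{diag}(1-t_i^2)$. On $Z$ we have $\operatorname{fr}>r$, so $T\nabla^2\Phi\,T$ has at least $k+3$ negative eigenvalues. By compactness, its $(k+3)$rd smallest eigenvalue is at most $-2\gamma$ throughout $Z$, for some $\gamma>0$. Let $L\ge1$ bound the operator norms of the second and third derivatives of $\Phi$ on $C$. Choose, in this order, a step size $\eta$, an integer $N$, and a tolerance $\xi$:

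$$\eta=\min\left\{\frac12,\frac{3\gamma}{2L}\right\},\qquad\frac{N\gamma\eta^2}4>\max_C\Phi-\min_C\Phi+\varepsilon,\qquad\xi=\frac1N\min\left\{\frac\varepsilon2,\frac14\right\}.$$

*Admissible directions.* Define

$$Q=T\left[\nabla^2\Phi+\frac L{\xi^2}\left(\nabla\Phi\nabla\Phi^T+\nabla\beta\nabla\beta^T\right)\right]T.$$

Let $P(t)$ be obtained from $-Q(t)-\gamma I$ by replacing its negative eigenvalues with zero. This operation is the Frobenius projection onto the positive semidefinite cone, so $P$ is Lipschitz. It is also even in $t$.

The two rank-one terms vanish on a subspace of codimension at most two. On $Z$, therefore, $Q$ has at least $k+1$ eigenvalues that are at most $-2\gamma$, and $P$ has rank at least $k+1$. A unit vector $w$ in the range of $P(t)$ satisfies $w^TQw\le-\gamma$. For $u=Tw$ we have $\|u\|\le1$ and $u^T\nabla^2\Phi\,u\ge-L$, and consequently

$$u^T\nabla^2\Phi\,u\le-\gamma,\qquad|\nabla\Phi^Tu|\le\xi,\qquad|\nabla\beta^Tu|\le\xi.$$

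For $0\le\alpha\le\eta$, the point $t+\alpha u$ lies in $C$, because $|t_i|+\frac12(1-t_i^2)\le1$. Taylor's theorem and the concavity of $\beta$ give

$$\Phi(t+\alpha u)\le\Phi(t)+\xi-\gamma\alpha^2/4,\qquad\beta(t+\alpha u)\le\beta(t)+\xi. \tag{A7}$$

*Iteration.* Start with $g_0=0$. Given an odd Lipschitz map $g_s:\mathbb S^k\to C$, apply Lemma 1 to $P\circ g_s$ on the symmetric compact set $X=g_s^{-1}(Z)$. Then

$$w(\theta)=\frac{P(g_s(\theta))W\theta}{\|P(g_s(\theta))W\theta\|}$$

is odd and Lipschitz on $X$. Set $g_{s+1}=g_s+\eta\lambda(g_s)T(g_s)w$ on $X$, and $g_{s+1}=g_s$ elsewhere. The increment is Lipschitz on $X$. Its norm is at most $\eta\lambda(g_s)$, a Lipschitz function that vanishes outside $X$. Hence $g_{s+1}$ is again an odd Lipschitz map into $C$.

By Eq. (A7), $\Phi(g_N)\le\Phi(0)+\varepsilon/2$. Suppose $\beta(g_N(\theta))>r+\frac34$ for some $\theta$. Eq. (A7) then gives $\beta(g_s(\theta))>r+\frac12$ for every $s\le N$. All $N$ steps at $\theta$ thus had $\alpha=\eta$, which forces $\Phi(g_N(\theta))<\min_C\Phi$. This is impossible, so $\beta(g_N)\le r+\frac34$ everywhere.

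By the choice of $p$, at most $r$ coordinates of $g_N(\theta)$ have absolute value at most $1-\delta$. Define $g$ by clipping each coordinate of $g_N/(1-\delta)$ to $[-1,1]$. This map is odd and continuous, has at most $r$ fractional coordinates, and is within $\delta$ of $g_N$ in every coordinate. ■

#### A3.3 The potential, and proof of Theorem 2

We use the regularized maximum from Pesenti and Vladu's (2023) proof of Spencer's theorem. The Hessian formula below is theirs, and the eigenvalue count is a variant of their Lemma 4.2.

Let $B$ have the $2n$ rows $b_j$ given by $\pm a_1,\dots,\pm a_n$. For $q\in(0,1)$ and $\kappa>0$, put

$$G(z)=\max_\pi\Big\{\pi^Tz+\frac\kappa q\sum_j\pi_j^q\Big\},$$

where $\pi$ ranges over probability vectors in $\mathbb R^{2n}$. Then $G(Bt)$ is even in $t$, $G(Bt)\ge\|At\|_\infty$, and $G(0)=\kappa(2n)^{1-q}/q$.

The maximizer is $\pi_j=(\kappa/(\zeta-z_j))^{1/(1-q)}$, where $\zeta>\max_jz_j$ is determined by $\sum_j\pi_j=1$. By the implicit function theorem $G$ is smooth. Differentiating $\nabla G=\pi$ gives

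$$\nabla^2G=\operatorname{diag}(\omega)-\frac{\omega\omega^T}{\mathbf 1^T\omega}\preceq\operatorname{diag}(\omega),\qquad\omega_j=\frac{\pi_j^{2-q}}{\kappa(1-q)}. \tag{A8}$$

Fix $t\in C$ with $m\ge1$ fractional coordinates, and take $z=Bt$. Let $\tilde b_j$ be the restriction of $b_j$ to these coordinates, and let $H=\sum_j\omega_j\tilde b_j\tilde b_j^T$. The Gram matrix $\Gamma$ of the vectors $\sqrt{\omega_j}\,\tilde b_j$ has the same nonzero eigenvalues as $H$, and $\Gamma_{jj}\le m\omega_j$. For $\nu=1/(2-q)<1$, Jensen's inequality gives $(\Gamma^\nu)_{jj}\le\Gamma_{jj}^\nu$. Therefore

$$\operatorname{tr}H^\nu\le\sum_j(m\omega_j)^\nu=\left(\frac m{\kappa(1-q)}\right)^\nu=\frac m2\,\tau_m^\nu,\qquad\tau_m:=\frac{2^{2-q}m^{q-1}}{\kappa(1-q)}. \tag{A9}$$

So at least $m/2$ eigenvalues of $H$ are strictly below $\tau_m$. If $m>2n$, at least $m/2$ of them are zero, since $H$ has rank at most $n$.

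Let $\mu=\min\{d,2n\}$. Choose a smooth, positive, nonincreasing function $\psi$ on $\mathbb R$ with

$$\psi(m)\ge\tau_m/2\quad(m=1,\dots,\mu),\qquad\int_0^d\psi\le\frac{2^{1-q}\mu^q}{\kappa q(1-q)}. \tag{A10}$$

To obtain one, take the step function equal to $\tau_1/2$ on $(-\infty,1]$, to $\tau_m/2$ on $(m-1,m]$ for $2\le m\le\mu$, and to zero afterward. It meets the integral bound strictly, because $\sum_{m\le\mu}m^{q-1}<\mu^q/q$. Smooth it by averaging small translates to the right, and add a small positive constant.

Now define

$$\Phi(t)=G(Bt)+\int_0^{\varphi(t)}\psi(s)\,ds.$$

This function is smooth and even, and $\Phi(t)\ge\|At\|_\infty$ on $C$. Since $\varphi(t)\le m$, the Hessian of its second term satisfies

$$-2\psi(\varphi)I+4\psi'(\varphi)\,tt^T\preceq-2\psi(m)I.$$

On the fractional coordinates we thus have $\nabla^2\Phi\preceq H-2\psi(m)I$. The right-hand side has at least $m/2$ negative eigenvalues, whether $m\le\mu$ or $m>2n$. When $m>2k+4$ this means at least $k+3$, so Lemma 2 applies with $r=2k+4$.

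It remains to bound $\Phi(0)$. Choosing $\kappa$ to equalize $G(0)$ and the integral bound in Eq. (A10), we get

$$\Phi(0)\le\frac2q\sqrt{\frac{(4n)^{1-q}\mu^q}{1-q}}.$$

If $n\le d$, take $q=2/3$. Then $\Phi(0)\le3\sqrt{3\cdot2^{4/3}n}<8.3D$.

If $n>d$, put $\ell=\ln(en/d)>1$ and take $1-q=1/(\ell+2)$. Then $\mu=d$, $q\ge2/3$, and $(4n/d)^{1-q}\le e$. Hence $\Phi(0)\le3\sqrt{3ed\ell}<8.6D$.

Lemma 2 with $\varepsilon=0.4D$ proves Theorem 2. ■

#### A3.4 The three terms of $\Delta$

Apply the Borsuk–Ulam theorem to $f\circ g$, with $g$ from Theorem 2. By Eq. (A5), the resulting balanced query has $E\ge U-(3k+6+9D)$. The balanced query $t=0$ gives $E\ge U-\frac32d$.

For the middle term we use the Hobby–Rice map. Given $\theta\in\mathbb S^r$, cut $[0,d]$ into consecutive intervals of lengths $d\theta_0^2,\dots,d\theta_r^2$, carrying the signs of $\theta_0,\dots,\theta_r$. Let $t_i$ be the integral of this sign function over $[i-1,i]$. The map $\theta\mapsto t$ is odd and continuous, and $\operatorname{fr}(t)\le r$.

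With $r=k+n-1$, Borsuk–Ulam gives $f(t)=0$ and $a_1^Tt=\dots=a_n^Tt$ simultaneously. The first line of Eq. (A5) then gives $E\ge U-\frac32r$. Together with Eq. (A4), this proves the first assertion of Theorem 1.

### A4 Lower Bound of the Price

An example extends to larger $n$, $k$, or $d$ without changing $E^*-E_{\rm bal}$. We repeat history points, append zero scores, or append coordinates that $S$ ignores and in which every history point equals $\frac12$. All the examples below, including such extensions, satisfy $E(\mathbf 1,\mathbf 0)=U=E^*$.

#### A4.1 Case 1: Many scores

Take the single history point $c$, and let $S$ return the first $\min\{k,d\}$ coordinates. A coordinate with $x_i=y_i$ contributes at most $\frac12$ to $E$, instead of $\frac32$. Thus $\Pi\ge\min\{k,d\}$.

#### A4.2 Case 2: One score and a long history

**Lemma 3** *Let $d$ be even, and let $b$ be an integer with $1\le b\le d/8$. There is a list of $3d\cdot11^b$ vectors $a\in\{\pm1\}^d$ with $\mathbf 1^Ta=0$ such that every $\sigma\in\{\pm1\}^d$ with $|\mathbf 1^T\sigma|\le d/2$ has $|a^T\sigma|\ge\sqrt{db}/4$ for some listed $a$.*

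*Proof.* Generate $a$ by taking a uniform perfect matching of the coordinates and giving each pair the signs $(1,-1)$ or $(-1,1)$, independently and uniformly. Fix $\sigma$, and let $Y\le d/2$ count the pairs whose two entries of $\sigma$ differ. Each sign occurs at least $d/4$ times in $\sigma$, so the mean of $Y$ is at least $3d/16$. It follows that $\Pr(Y\ge d/8)\ge1/6$.

Given such a matching, $a^T\sigma$ is twice a sum of $Y$ independent signs. Split these into $b$ groups, each of size at least $\lfloor Y/b\rfloor\ge d/(16b)$. A sum of $l$ signs has fourth moment at most $3l^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt l/2$ with probability at least $3/32$. Requiring this of all groups, or its negative of all groups, gives

$$\Pr\left(|a^T\sigma|\ge\sqrt{db}/4\right)\ge\tfrac13(3/32)^b\ge\tfrac13\,11^{-b}.$$

With $3d\cdot11^b$ independent draws, some $\sigma$ is missed with probability at most $2^de^{-d}<1$. ■

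Take the $6d\cdot11^b$ points $c\pm a/2$ as the history, and let $S(x)=\mathbf 1^Tx$. Then $E(\mathbf 1,\mathbf 0)=2d=U$. For a balanced query, $z=x-y\in C$ has $\mathbf 1^Tz=0$. Comparing $x$ with $c\pm a/2$ and $y$ with $c\mp a/2$ gives

$$E(x,y)\le\|z\|^2+\|x-c\|^2+\|y-c\|^2+\tfrac d2-\max_a|a^Tz|\le2d-\varphi(z)-\max_a|a^Tz|.$$

Let $\sigma$ be a sign vector nearest to $z$, so that $\|z-\sigma\|_1\le\varphi(z)$. If $\varphi(z)>d/2$, the loss exceeds $d/2$. Otherwise $|\mathbf 1^T\sigma|\le d/2$, and the loss is at least $\max_a|a^T\sigma|$. In both cases,

$$E^*-E_{\rm bal}\ge\sqrt{db}/4. \tag{A11}$$

### A5 Comparison between the Upper and Lower Bounds

Let $d,n,k$ be arbitrary. If $\min\{d,n/66\}<8$, then $\min\{d,D\}<23$, and Case 1 already gives the required order.

Otherwise, let $d'$ be the largest even integer not exceeding $\min\{d,n/66\}$, and let

$$b=\min\left\{\lfloor d'/8\rfloor,\ \lfloor\log_{11}(n/(6d'))\rfloor\right\}\ge1.$$

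With $m=\min\{d,n\}$, we have $d'\ge m/132$ and $n/(6d')\ge\max\{11,n/(6m)\}$. Hence $b=\Omega(\min\{m,\ln(en/m)\})$. Eq. (A11) in dimension $d'$ gives a loss of $\Omega(\min\{m,D\})=\Omega(\min\{d,D\})$. Taking the better of Cases 1 and 2 completes the proof of Theorem 1. ■

#### A5.1 Remark 1

As $d\to\infty$, the worst-case *fraction* of exploration lost to exact balance tends to zero if and only if $k=o(d)$ and $\ln n=o(d)$.

#### A5.2 Remark 2

The count $2k+4$ in Theorem 2 cannot be lowered to the value $k$ that suffices without a history. Take $d=k+1$ and $A=\mathbf 1^T$, so that $D=1$. By Borsuk–Ulam, some $g(\theta)$ has all coordinates equal. If at most $k$ of them are fractional, then $g(\theta)=\pm\mathbf 1$ and $\|Ag(\theta)\|_\infty=k+1$.

#### A5.3 Remark 3

Theorem 1 determines the order of the price, and we have not optimized its constants. At the dimension $d=19$ used by Kang et al., the third term of $\Delta$ is never the smallest, and the second is informative only for short histories. Part C applies at $d=19$ as it stands, and Part D gives a bound that can be computed for each particular history.

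## PART B: Insensitivity of Corner Solutions to the Weights

Kang et al. set $v_1/v_2=99$ so that their engine would avoid extreme designs. For the exact maximizers of Eq. (A2), what the weights can achieve is limited.

**Theorem 3** *For every history, every continuous score, and all $v_1\ge0$ and $v_2>0$, each maximizer of $F$ satisfies $V(x,y)\le\Delta/2$.*

*Proof.* Compare the maximizer with a best balanced query. Theorem 1 and Eq. (A4) give

$$v_1+v_2(U-\Delta)\le F(x,y)\le v_1+v_2\left(U-2V(x,y)\right).\qquad■$$

For $0<\delta\le\frac12$, at most $\Delta/(2\delta(1-\delta))$ of the $2d$ design variables can therefore lie in $[\delta,1-\delta]$. Under the conditions of Remark 1 this is a vanishing fraction, uniformly in the weights. An engine that produces evenly spread design variables in that regime cannot be maximizing $F$.

The order of this bound is also sharp. Take an example from Section A4 with loss $\Pi_0=E^*-E_{\rm bal}\ge2$, and let $l=\lfloor\Pi_0/2\rfloor$. Form $x^\circ$ from $\mathbf 1$ by changing $l$ coordinates to $\frac12$. Then

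$$E(x^\circ,\mathbf 0)\ge U-\tfrac32l>E_{\rm bal}.$$

Alter $S$ continuously inside a small ball around $x^\circ$ so that $S(x^\circ)=S(\mathbf 0)$. Every best balanced query for the new score must have a design in that ball, and hence has $V>l/5$ if the ball is small enough. By compactness, maximizers of $F$ accumulate only at best balanced queries as $v_1/v_2\to\infty$. For large ratios they too have $V>l/5\ge\Pi_0/20$.

## PART C: Worst-Case Loss from Sequential Optimization

Kang et al. select the two designs in turn. We analyze an exact version of this rule: $x$ maximizes $\min_j\|x-h_j\|^2$, and then $y$ maximizes $F(x,\cdot)$. Let $F_{\rm seq}$ be the resulting value.

**Theorem 4** *We always have $\max F-F_{\rm seq}\le v_2d$. If $d\ge2$ and $v_1>v_2d$, this bound is approached with one history point and one linear score. In those examples the sequential exploration value tends to $d/2$, while $E_{\rm bal}\ge3d/2$.*

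*Proof.* Let $R^2=\max_x\min_j\|x-h_j\|^2$. The choice $y=x$ shows that $F_{\rm seq}\ge v_1+2v_2R^2$. Since $\max F\le v_1+v_2(d+2R^2)$, the first claim follows.

For the examples, take

$$h_1=(\tfrac12-\varepsilon)\mathbf 1,\qquad S(x)=\Lambda\left((d-1)x_1+x_2+\dots+x_d\right),$$

with $0<\varepsilon<\frac12$ and $\Lambda>0$. The designs $(1,0,\dots,0)$ and $(0,1,\dots,1)$ are balanced and attain $U=\frac32d+2d\varepsilon^2$.

The sequential rule must begin with $x=\mathbf 1$, where $R^2=d(\frac12+\varepsilon)^2$. For any fixed $\delta>0$ and any $y$ with $\|\mathbf 1-y\|_1\ge\delta$,

$$F(\mathbf 1,y)\le v_1e^{-\Lambda^2\delta^2}+v_2(d+2R^2).$$

Because $v_1>v_2d$, this is less than $F(\mathbf 1,\mathbf 1)$ for large $\Lambda$. The second design therefore tends to $\mathbf 1$ as $\Lambda\to\infty$. The exploration value tends to $2R^2$, and $\max F-F_{\rm seq}$ tends to $v_2d(1-2\varepsilon)$. Let $\varepsilon\to0$. ■

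The settings of Kang et al. ($d=19$, $v_1=0.99$, $v_2=0.01$) meet the hypothesis. There the sequential rule can present two almost identical designs with exploration near $9.5$, although an exactly balanced query attains $28.5$. This does not contradict their Appendix F, which compares two genetic searches under a limited budget.

## PART D: A Query Engine with Logarithmically Many Score Evaluations

Theorem 2 is an existence result, and we claim no efficient algorithm for general $k$. For a single score there is one.

**Theorem 5** *Let $k=1$. From a rational history alone, one can compute in polynomial time a path of $O(d)$ edges of $C$ that joins two opposite vertices, and on which $\|At\|_\infty=O(D)$. For any continuous score and $0<\varepsilon\le\frac12$, $O(\log(d/\varepsilon))$ score evaluations then locate a query within $\varepsilon$, in every coordinate, of an exactly balanced query. Both queries have $E\ge E^*-O(D)$.*

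*Proof.* Put $R(m)=\sqrt{m\ln(48n/m)}$, which is increasing on $(0,16n]$. We use the following known rounding result:

> Given rational $M\in[-1,1]^{n\times m}$ and $t\in[-1,1]^m$ with $m\le16n$, one can find in polynomial time a sign vector $\sigma$ with $\|M(\sigma-t)\|_\infty=O(R(m))$.

For $t=0$ this is Theorem 4.1 of Pesenti and Vladu (2023), after padding with zero rows. The general case follows by the digit-by-digit rounding of Lovász, Spencer, and Vesztergombi (1986). The pairing and vertex arguments below are also standard devices of discrepancy theory.

*Joining nearby vertices.* Suppose two vertices $\sigma,\sigma'$ differ on a set $J$ of $m$ coordinates, where $2\le m\le16n$. Let $u_i$ be $\sigma_i$ times column $i$ of $A$. Pair the indices in $J$, leaving at most one over, and apply the rounding result with $t=0$ to the vectors $(u_i-u_{i'})/2$. The signs select one index from each pair, giving a set $J_1$ with

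$$\Big\|\sum_{i\in J_1}u_i-\sum_{i\in J\setminus J_1}u_i\Big\|_\infty=O(R(m)).$$

Flipping $J_1$ in $\sigma$ gives a vertex whose image under $A$ is within $O(R(m))$ of $(A\sigma+A\sigma')/2$. Recurse on the two halves, each of size at most $2m/3$. Since $\sum_{i\ge0}R((2/3)^im)=O(R(m))$, we obtain a path of $m$ edges on which

$$\|At\|_\infty\le\max\{\|A\sigma\|_\infty,\|A\sigma'\|_\infty\}+O(R(m)). \tag{D1}$$

If $d\le8(n+1)$, round $0$ to a vertex $\sigma$ and join $\sigma$ to $-\sigma$. This gives the required path, as $R(d)=O(D)$.

*Large dimensions.* Let $d>8(n+1)$. Call $t\in C$ an *anchor* if $At=0$ and $\operatorname{fr}(t)\le n+1$. Any vertex $t^0$ of the polytope $\{t\in C:At=0\}$ is an anchor.

Suppose the smallest face of $C$ containing two anchors $t,t'$ has dimension $m>8(n+1)$. The set $J=\{i:t_i=-t_i'=\pm1\}$ has at least $m-2(n+1)$ elements. The points $s$ of that face with

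$$As=0,\qquad\sum_{i\in J}t_is_i=0$$

form a polytope containing $(t+t')/2$. Find a vertex $s$ of it by linear programming. There are $n+1$ equations, so $s$ is an anchor. By the last equation, $s$ agrees with each of $t$ and $t'$ on at least $|J|/2-(n+1)$ coordinates of $J$. The smallest faces containing $\{t,s\}$ and $\{s,t'\}$ therefore have dimension at most $m/2+2(n+1)$.

Each such subdivision at least halves $m-4(n+1)$. Starting from $t^0$ and $-t^0$, we obtain a chain of $O(d/n)$ anchors in which neighbors share a face of dimension at most $8(n+1)$. Round the fractional coordinates of each anchor, using opposite roundings at the two ends. The resulting vertices have $\|A\sigma\|_\infty=O(\sqrt n)$, and neighbors differ in at most $16n$ coordinates. Joining them by Eq. (D1) gives the path.

*Search.* Every point of the path has $\operatorname{fr}(t)\le1$. By Eqs. (A4) and (A5), its mirrored query has $E\ge E^*-O(D)$. The function $f$ of Eq. (A6) takes opposite values at the two ends. If the path has $N$ edges, $\lceil\log_2(N/\varepsilon)\rceil$ bisections bracket a zero to the required accuracy, at two score evaluations each. ■

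The path does not depend on the score, so it can be prepared while the respondent considers the current question. Only the bisection has to wait for the updated model. In addition, $\frac32$ plus the largest value of $\|A\sigma\|_\infty$ over the path's vertices can replace $\Delta$ in Theorems 1 and 3, for that history and every scalar score. We have not tested this engine with respondents.
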